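\documentclass[journal,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dvg}{div}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\xo}{\mathbf{x}_{\mathrm{o}}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\Tm}{\mathbf{T}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Wm}{\mathbf{W}}
\newcommand{\Wb}{\overline{\mathbf{W}}}
\newcommand{\Psim}{\bm{\Psi}}
\newcommand{\sx}{\sigma_{\xo}^{2}}
\newcommand{\sn}{\sigma_{\nv}^{2}}

\begin{document}

\title{A Short Proof of the SNR Estimation Theorem for Linear Systems with Gaussian Matrices}
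\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Suliman, Alrashdi, Ballal, and Al-Naffouri on the optimal ridge regression cost of a linear system with a left-correlated Gaussian matrix. One Gaussian integration by parts shows that the mean-square distance between the effective degrees of freedom and their deterministic equivalent is at most $4$, for all dimensions, correlation matrices, and regularization parameters. This bound gives both the error rate and the almost sure convergence in the theorem. No concentration inequality, leave-one-out estimate, or result from random matrix theory is needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many detection and estimation methods take the signal-to-noise ratio (SNR) as an input, so it must itself be inferred from data. In \cite{saba}, Suliman, Alrashdi, Ballal, and Al-Naffouri do this by fitting the optimal cost of ridge regression to a deterministic formula that is linear in the signal and noise variances. Their main theorem justifies that formula, which involves a fixed-point equation of Marchenko--Pastur type \cite{mp}.

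The proof in \cite{saba} imports a mean estimate and a variance estimate from Hachem \emph{et al.}\ \cite{hklnp}. These rest on Gaussian integration by parts, the Poincar\'e--Nash inequality, and a comparison of an approximate fixed-point system with the exact one. Short proofs of related limits are also known. In \cite{yaskov}, Yaskov obtains the uncorrelated Marchenko--Pastur law from martingale concentration, rank-one perturbation formulas, and concentration of quadratic forms. In \cite{bg}, Benaych-Georges obtains the Ledoit--P\'ech\'e relation from integration by parts, Gaussian concentration, and a bound on the matrix norm. Both results are stated at a fixed spectral parameter and without a rate. Rates for non-Gaussian matrices are given in \cite{cheng}, by martingale interpolation, and in \cite{sd}, by separate estimates of bias and fluctuation.

Here, we consider the model of \cite{saba},
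\begin{equation}
\label{eq:model}
\yv=\Wm\xo+\nv,\qquad \Wm=\Psim^{\frac12}\Wb,
\end{equation}
with signal $\xo\in\mathbb{R}^{K}$, noise $\nv\in\mathbb{R}^{M}$, a deterministic positive semidefinite matrix $\Psim$, and an $M\times K$ Gaussian matrix $\Wb$. For a regularization parameter $\lambda>0$, the normalized optimal cost is
\begin{equation}
\label{eq:cost}
\Phi(\Wb)=\frac1K\min_{\xv}\big\{\|\yv-\Wm\xv\|_2^2+\lambda\|\xv\|_2^2\big\}.
\end{equation}

The average of \eqref{eq:cost} over $\xo$ and $\nv$ depends on $\Wm$ through a single trace. We insert this random trace into the fixed-point equation, multiply the residual by the error $X$ that we wish to bound, and take expectations. Monotonicity bounds the result below by $\E[X^2]$, and integration by parts bounds it above by $\E|X|+2$. Hence $\E[X^2]\le4$. The trace is never replaced by its mean, so there is no concentration step.

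Integrating by parts against the error is an established idea. It is used for resolvent variances in \cite{kkp} and for moments of self-consistent equations in \cite{ls,hkr}, and it has an exchangeable-pair analogue in \cite{chatterjee}. The derivatives below are the standard ones, as in \cite{hklnp,bg}. Finite-sample relations between random traces of this kind also appear in \cite{bs}. Our contribution is the choice of the test field \eqref{eq:field}, whose random denominator makes the remainder sum to at most $|X|+2$ with no condition on $M$, $K$, $\Psim$, or $\lambda$.

Section~\ref{sec:main} states the theorem, and Section~\ref{sec:proof} contains its entire proof. Section~\ref{sec:further}, which the proof does not use, treats other scalings of $\lambda$ and complex matrices.

\emph{Notations}---Vectors and matrices are written in bold, $\Id$ is an identity matrix, and $\ev_j$ is the $j$-th coordinate vector. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\dvg\vv=\sum_j\partial_j[\vv]_j$ for the divergence. Subscripts on $\E$ list the variables being averaged, while $\E$ alone averages over all of them.

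\section{The SNR Estimation Theorem}
\label{sec:main}

We first recall the hypotheses of \cite{saba}.

\begin{assumption}
\label{A1}
The dimensions $K$ and $M=M(K)$ tend to infinity, and $K/M$ stays bounded away from $0$ and $\infty$.
\end{assumption}

\begin{assumption}
\label{A2}
The entries of $\Wb$ are independent $\mathcal{N}(0,1)$ variables. Moreover, $\Psim=\Um\Qm\Um^T$, where $\Um$ is orthogonal and $\Qm=\operatorname{diag}(q_1,\dots,q_M)$ satisfies $0\le q_i\le q_{\max}<\infty$ and $\inf_K\frac1K\Tr(\Qm)>0$.
\end{assumption}

\begin{assumption}
\label{A3}
Each of $\xo$ and $\nv$ has independent, identically distributed, centered entries, with variances $\sx$ and $\sn$, respectively. The quantities $\xo$, $\nv$, and $\Wb$ are mutually independent.
\end{assumption}

\begin{remark}[On the Assumptions]
The mutual independence is used implicitly in \cite{saba}. Our proof needs none of the bounds on $K/M$ and $\Qm$, except that $\Qm\neq\mathbf{0}$, which makes $\delta(t)$ below positive.
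\end{remark}

\begin{theorem}
\label{th}
Let Assumptions~\ref{A1}--\ref{A3} hold, let $\lambda>0$, and put $t=K/\lambda$. The equation
\begin{equation}
\label{eq:delta}
\delta=\frac1K\Tr\Big(\Qm\Big(\Id+\frac{t}{1+t\delta}\Qm\Big)^{-1}\Big)
\end{equation}
has exactly one positive solution $\delta(t)$. Define
\begin{equation*}
\Tm(t)=\Um\Big(\Id+\frac{t}{1+t\delta(t)}\Qm\Big)^{-1}\Um^T
\end{equation*}
and
\begin{equation}
\label{eq:abar}
\bar\alpha(t)=\frac{\Tr(\Psim\Tm(t))}{1+t\delta(t)}\sx
+\Big(\frac MK-\frac{t\Tr(\Psim\Tm(t))}{K(1+t\delta(t))}\Big)\sn .
\end{equation}
Then, for every $M$ and $K$,
\begin{equation}
\label{eq:ms}
\E_{\Wb}\Big[\big(\E_{\xo,\nv}[\Phi(\Wb)]-\bar\alpha(t)\big)^2\Big]
\le\frac{4(\sn-\lambda\sx)^2}{K^2}.
\end{equation}
Consequently, as $K\to\infty$, the deterministic function $\alpha(t)=\E[\Phi(\Wb)]$ satisfies
\begin{gather}
\alpha(t)=\bar\alpha(t)+\mathcal{O}(K^{-1}),\label{eq:rate}\\
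\E_{\xo,\nv}[\Phi(\Wb)]-\alpha(t)\xrightarrow{\mathrm{a.s.}}0.\label{eq:as}
\end{gather}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

\begin{remark}[On Theorem~\ref{th}]
Statements \eqref{eq:rate} and \eqref{eq:as} are \cite[Theorem~1]{saba}, and \eqref{eq:ms} is a finite-dimensional strengthening. The limit is taken for a given $\lambda$, so $t$ grows with $K$. If $t$ and the variances are held fixed instead, the cost diverges and \eqref{eq:as} can fail for every deterministic $\alpha(t)$. Scenario~(b) proves this and gives the correct statement for that scaling. The estimates of \cite{hklnp} concern complex matrices and have constants that may depend on $t$, so they do not directly cover the real model with $t=K/\lambda\to\infty$.
\end{remark}

\section{Proof}
\label{sec:proof}

We begin by expressing the cost through one trace. Set
\begin{equation*}
\Hm=(\Wm^T\Wm+\lambda\Id)^{-1},\qquad S=\Tr(\Hm)>0,
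\end{equation*}
so that
\begin{equation}
\label{eq:res}
\Hm\Wm^T\Wm=\Id-\lambda\Hm .
\end{equation}
The minimizer in \eqref{eq:cost} is $\Hm\Wm^T\yv$, which gives $K\Phi=\yv^T(\Id-\Wm\Hm\Wm^T)\yv$. We have $\E_{\xo,\nv}[\yv\yv^T]=\sx\Wm\Wm^T+\sn\Id$, and \eqref{eq:res} gives $\Wm^T(\Id-\Wm\Hm\Wm^T)\Wm=\lambda(\Id-\lambda\Hm)$. Taking traces,
\begin{equation}
\label{eq:random}
K\,\E_{\xo,\nv}[\Phi(\Wb)]=M\sn+(\lambda\sx-\sn)(K-\lambda S).
\end{equation}

Next, we put $\bar\alpha(t)$ in the same form. The substitution $u=t/(1+t\delta)$ maps $\delta\in(0,\infty)$ bijectively onto $u\in(0,t)$, and $K\delta u=K-\lambda u$. Multiplying \eqref{eq:delta} by $Ku$ therefore turns it into
\begin{equation}
\label{eq:f}
f(u)=K,\qquad f(u):=\lambda u+\sum_{i=1}^{M}\frac{q_iu}{1+q_iu}.
\end{equation}
The function $f$ is continuous and strictly increasing on $[0,\infty)$, with $f(0)=0$ and $f(t)>K$. So \eqref{eq:f} has a unique root $s\in(0,t)$, and $\delta(t)$ exists and is unique. Since $\Tr(\Psim\Tm(t))=K\delta(t)$, the coefficient of $\sx$ in \eqref{eq:abar} is $(K-\lambda s)/t$. Thus $K\bar\alpha(t)$ is the right side of \eqref{eq:random} with $s$ in place of $S$, and
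\begin{equation}
\label{eq:diff}
\E_{\xo,\nv}[\Phi(\Wb)]-\bar\alpha(t)=\frac{\sn-\lambda\sx}{K}\,X,
\end{equation}
where $X=\lambda(S-s)$ and $|X|\le K$. To obtain \eqref{eq:ms}, we must show that $\E[X^2]\le4$.

Let $\wv_i^T$ be the rows of $\Um^T\Wm=\Qm^{\frac12}\Um^T\Wb$. They are independent, $\wv_i\sim\mathcal{N}(\mathbf{0},q_i\Id)$, and $\Wm^T\Wm=\sum_i\wv_i\wv_i^T$. Put
\begin{equation*}
p_i=\wv_i^T\Hm\wv_i,\qquad b_i=\frac{q_i}{1+q_iS}.
\end{equation*}
By \eqref{eq:res}, $\sum_ip_i=K-\lambda S$. Because $f(u)-\lambda u$ is nondecreasing and $f(s)=K$, we get
\begin{equation}
\label{eq:mono}
X^2\le X\big(f(S)-f(s)\big)=\sum_{i=1}^{M}X(b_iS-p_i).
\end{equation}

We compute the mean of each summand by Gaussian integration by parts: if $\wv\sim\mathcal{N}(\mathbf{0},q\Id)$ with $q\ge0$, and a $C^1$ field $\vv(\wv)$ and its first derivatives grow at most polynomially, then
\begin{equation}
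\label{eq:ibp}
\E[\wv^T\vv]=\E[q\dvg\vv].
\end{equation}
Fix $i$, drop it from the notation, and apply \eqref{eq:ibp} in $\wv=\wv_i$, conditionally on the other rows, to
\begin{equation}
\label{eq:field}
\vv=\frac{X}{1+qS}\,\Hm\wv .
\end{equation}
From $\partial_j\Hm=-\Hm(\ev_j\wv^T+\wv\ev_j^T)\Hm$ we obtain
\begin{equation}
\label{eq:der}
\nabla S=-2\Hm^2\wv,\quad
\dvg(\Hm\wv)=S-Sp-\wv^T\Hm^2\wv .
\end{equation}
The growth condition holds uniformly in the other rows, since $\|\Hm\|_2\le1/\lambda$ and $1+qS\ge1$. Now $q\vv=Xb\,\Hm\wv$, and $Xb$ is a function of $S$ with derivative $b(\lambda-Xb)$. The two integrands in \eqref{eq:ibp} are therefore
\begin{align*}
\wv^T\vv&=Xp-XbSp,\\
q\dvg\vv&=Xb\,(S-Sp-\wv^T\Hm^2\wv)\\
&\quad-2b(\lambda-Xb)\,\wv^T\Hm^3\wv .
\end{align*}
The term $XbSp$ cancels, leaving
\begin{equation}
\label{eq:key}
\E[X(bS-p)]=\E\big[b\,(\Hm\wv)^T\Bm\,(\Hm\wv)\big],
\end{equation}
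where $\Bm=X(\Id-2b\Hm)+2\lambda\Hm$.

Since $0\le b\le1/S$ and $\|\Hm\|_2\le S$, the eigenvalues of $b\Hm$ lie in $[0,1]$. So do those of $\lambda\Hm$, and hence $\|\Bm\|_2\le|X|+2$. Also, by \eqref{eq:res},
\begin{equation*}
\sum_{i=1}^{M}b_i\|\Hm\wv_i\|_2^2\le\frac{\Tr(\Hm^2\Wm^T\Wm)}{S}
=\frac{S-\lambda\Tr(\Hm^2)}{S}\le1 .
\end{equation*}
Summing \eqref{eq:key} over $i$ and using \eqref{eq:mono}, we find
\begin{equation}
\label{eq:close}
\E[X^2]\le\E|X|+2\le\sqrt{\E[X^2]}+2 .
\end{equation}
Thus $\E[X^2]\le4$, which proves \eqref{eq:ms}.

Finally, averaging \eqref{eq:diff} and using $|\E[X]|\le2$ gives \eqref{eq:rate}. The right side of \eqref{eq:ms} is summable in $K$, so the series $\sum_K(\E_{\xo,\nv}[\Phi(\Wb)]-\bar\alpha(t))^2$ has finite mean. Its terms therefore tend to zero almost surely, whatever the joint law of the matrices of different sizes. Together with \eqref{eq:rate}, this gives \eqref{eq:as}. \hfill$\square$

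\section{Further Results}
\label{sec:further}

The bound \eqref{eq:ms} holds for each system separately, so its parameters may vary with $K$. We consider two such scenarios and then the complex model.

\subsubsection{Scenario (a)}
Let $\lambda$ and the variances depend on $K$, with $\sn-\lambda\sx$ bounded. The last paragraph of Section~\ref{sec:proof} applies unchanged, so \eqref{eq:rate} and \eqref{eq:as} hold. This covers $\lambda\to0$ at any speed, even when $M=K$. It also covers fixed $t$ when $\sn$ and the total signal power $K\sx$ are bounded.

\subsubsection{Scenario (b)}
Let $t$, $\sx>0$, and $\sn$ be fixed, so that $\lambda=K/t$. The right side of \eqref{eq:ms} is then bounded. By \eqref{eq:delta}, $\delta(t)\ge\Tr(\Qm)/(K(1+tq_{\max}))$, which is bounded away from zero. The coefficient of $\sn$ in \eqref{eq:abar} is nonnegative, since $K-\lambda s\le M$ by \eqref{eq:f}. Hence $\bar\alpha(t)\ge cK$ for some $c>0$, and the same summability argument gives
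\begin{equation*}
\E_{\xo,\nv}[\Phi(\Wb)]/\bar\alpha(t)\xrightarrow{\mathrm{a.s.}}1,
\end{equation*}
with root-mean-square error $\mathcal{O}(K^{-1})$.

In this scaling, the ratio cannot be replaced by a difference. Take $M=K=\lambda$ and $\Psim=\Id$, and suppose that \eqref{eq:as} holds, even in probability, for some deterministic $\alpha(t)$. By \eqref{eq:diff}, there are constants $c_K$ with $X-c_K\to0$ in probability, and they are bounded because $\E[X^2]\le4$. The centered and scaled chi-square variable
\begin{equation*}
Z=\big(\Tr(\Wm^T\Wm)-K^2\big)/K
\end{equation*}
has $\E[Z^4]=12+48/K^2$. Thus $(X-c_K)Z$ tends to zero in probability and, by H\"older's inequality, is bounded in $L^{4/3}$. It follows that $\E[XZ]=\E[(X-c_K)Z]\to0$.

On the other hand, let $\mu_j$ be the eigenvalues of $\Wm^T\Wm/K$. Applying \eqref{eq:ibp} to $X\wv_i$ and summing over $i$ gives
\begin{equation*}
\E[XZ]=-\frac2K\,\E\sum_{j=1}^{K}\frac{\mu_j}{(1+\mu_j)^2}.
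\end{equation*}
The convex function $(1+\mu)^{-2}$ lies above its tangent $(7-2\mu)/27$ at $\mu=2$. Since $\E\sum_j\mu_j=K$ and $\E\sum_j\mu_j^2=2K+1$, we obtain
\begin{equation*}
\E[XZ]\le-\frac{2(3K-2)}{27K}\le-\frac{2}{27},
\end{equation*}
a contradiction. As $\E[Z^2]=2$, this also shows that the constant $4$ in \eqref{eq:ms} cannot be replaced, uniformly in $\lambda$, by a quantity tending to zero.

\subsubsection{Scenario (c)}
The complex model is mentioned in \cite[Remark~1]{saba}. Let $\Wb$ have independent circular $\mathcal{CN}(0,1)$ entries, and replace transposes by conjugate transposes. Then \eqref{eq:ibp} holds with $\partial_j$ the Wirtinger derivative in $[\wv]_j$, and $\partial_j\Hm=-\Hm\ev_j\wv^*\Hm$. In place of \eqref{eq:der}, we have $\partial_jS=-\wv^*\Hm^2\ev_j$ and $\dvg(\Hm\wv)=S-Sp$. So \eqref{eq:key} holds with $\Bm=\lambda\Hm-Xb\Hm$, whose norm is at most $|X|+1$. The other steps are unchanged, and Theorem~\ref{th} holds in this case too.

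\section{Conclusions}

We proved the deterministic equivalent behind the SNR estimator of \cite{saba} from the monotonicity of one scalar function and one Gaussian integration by parts. The same inequality controls bias and fluctuation, for real and complex matrices. Its constant is absolute, so it also quantifies the approximation at the small dimensions and small regularization parameters for which the estimator was tested in \cite{saba}.

\end{document}
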